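# CONVERGENCE OF A DIFFERENCE-OF-CONVEX ISING SOLVER BY DIMENSION COUNTING

Claude

*Autonomous unpublished manuscript*

## Abstract

The Difference-of-Convex Hamiltonian (DOCH) algorithm searches for low-energy Ising states by alternating a matrix-vector product with a componentwise cube root. Its main convergence theorem states that, when the matrix is positive definite, the iterates converge to a critical point of a quartic Hamiltonian. The existing arguments use either the Łojasiewicz gradient inequality or a Gröbner-basis count of the critical points.

We prove the theorem in under a page, using neither tool. Along the iterates, each cube is asymptotically equal to a linear form. A linear dependence then gives, for each coordinate, a nonzero polynomial in that coordinate alone that tends to zero. Since the increments vanish, the coordinate cannot oscillate. The same argument handles the accelerated algorithm with a monotone window. It also shows that, for an arbitrary symmetric matrix, DOCH approaches a fixed point or a single two-cycle.

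## 1 Introduction

Problems such as MAX-CUT can be written as the minimization of an Ising energy $-\frac12\boldsymbol s^\top\mathbf J\boldsymbol s$ over $\boldsymbol s\in\{-1,1\}^n$. The DOCH solver (Banerjee et al., 2025; Anonymous, 2026) lets the spins take real values, adds a quartic potential, and applies the difference-of-convex (DC) algorithm (An & Tao, 2005). Its main guarantee is that the whole sequence of iterates converges to a critical point (Anonymous, 2026, Theorem 4.5). A standard descent estimate shows that the increments and gradients tend to zero. The difficulty is to rule out a slow, endless drift.

The proof in Anonymous (2026, Appendix F.5) does this with the Łojasiewicz inequality (Łojasiewicz, 1963), following Absil et al. (2005) and Attouch et al. (2013). It traps the iterates near a limit point and bounds the length of their path. The inequality itself, a deep result of real analytic geometry, is quoted.

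The shortest earlier route that we know is the one used for the accelerated solver in Anonymous (2026, Appendix F.8), which also applies to DOCH. By Buchberger's criterion, the partial derivatives of the Hamiltonian form a Gröbner basis, as noted for polynomials of this shape by Parrilo & Sturmfels (2001, Section 5.1). The standard monomials therefore form a basis of the quotient ring, whose dimension bounds the number of complex critical points. Compactness brings the iterates close to this finite set, and the nearest critical point is eventually constant. Passing from finitely many critical points to convergence is classical (Ostrowski, 1966). Kolda & Mayo (2011, Theorem 4.4) do so for a related power method.

Our proof descends from the second route, but it works with the sequence itself and never studies the critical set. Its ingredients are old. Replacing a cube by terms of lower degree is ordinary polynomial division. A dependence among the powers of one variable is the textbook way to eliminate the other variables (Cox et al., 2015, Chapter 5). The last step is Ostrowski's argument on the real line. Our observation is that these three steps, applied directly to the iterates, already suffice (Table 1). The contributions are as follows.

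1. **An elementary proof.** We prove the convergence theorem under its original hypotheses and for every initial point (Theorem 4.3). The complete proof is Appendix A, and it invokes no result from the works cited above.
2. **Further guarantees.** The same criterion gives the known convergence theorem for the accelerated solver (Theorem 4.4). It also describes DOCH outside the DC regime (Proposition 4.5), where Anonymous (2026) proves only boundedness.

Table 1: Three routes to convergence. All begin with the same descent estimate.

| Route | Quoted results | Remaining argument |
|---|---|---|
| Anonymous (2026), F.5 | Łojasiewicz inequality | concave reparametrization, trapping, path-length bound |
| Anonymous (2026), F.8, applied to DOCH | Buchberger's criterion, standard-monomial basis, bound on the number of complex zeros | compactness, tracking the nearest critical point |
| **Present work** | **none** | **one linear dependence, one level crossing** |

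## 2 Continuous Relaxation

Let $\mathbf J$ be a real symmetric $n\times n$ matrix, let $\alpha\in\mathbb R$ and $\beta>0$, and put $\mathbf A=\mathbf J+\alpha\mathbf I$. The Hamiltonian on $\mathbb R^n$ is

$$\mathcal H=f-g,\qquad f(\boldsymbol x)=\frac\beta4\sum_{i=1}^n x_i^4,\qquad g(\boldsymbol x)=\frac12\boldsymbol x^\top\mathbf A\boldsymbol x. \tag{1}$$

With powers of vectors taken componentwise, $\nabla\mathcal H(\boldsymbol x)=\beta\boldsymbol x^3-\mathbf A\boldsymbol x$. The function $f$ is convex. The *strict DC regime* is $\alpha>\lambda_{\max}(-\mathbf J)$, or equivalently $\mathbf A\succ\mathbf 0$.

## 3 First-Order Algorithms

### 3.1 DOCH Algorithm

Let $\mathcal T(\boldsymbol x)$ be the componentwise real cube root of $\beta^{-1}\mathbf A\boldsymbol x$. From any $\boldsymbol x^{(0)}\in\mathbb R^n$, DOCH iterates $\boldsymbol x^{(k+1)}=\mathcal T(\boldsymbol x^{(k)})$. We use the update in the form

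$$\boldsymbol w=\mathcal T(\boldsymbol u)\quad\Longleftrightarrow\quad\nabla f(\boldsymbol w)=\beta\boldsymbol w^3=\mathbf A\boldsymbol u. \tag{2}$$

### 3.2 ADOCH Algorithm

The accelerated solver, ADOCH, proposes the point $\boldsymbol x^{(k)}+\gamma_k(\boldsymbol x^{(k)}-\boldsymbol x^{(k-1)})$, where $\gamma_k\in[0,1)$ are the Nesterov coefficients. The proposal is accepted if its value of $\mathcal H$ does not exceed the largest value at the last $q+1$ iterates. The map $\mathcal T$ is then applied to the proposal if it was accepted, and to $\boldsymbol x^{(k)}$ otherwise. Thus every step with $q=0$ satisfies

$$\boldsymbol x^{(k+1)}=\mathcal T(\boldsymbol v^{(k)}),\qquad \boldsymbol v^{(k)}=\boldsymbol x^{(k)}+\theta_k(\boldsymbol x^{(k)}-\boldsymbol x^{(k-1)}),\qquad \mathcal H(\boldsymbol v^{(k)})\leqslant\mathcal H(\boldsymbol x^{(k)}) \tag{3}$$

for some $\theta_k\in[0,1]$. We need no other property of ADOCH.

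## 4 Convergence Analysis

The main theorem follows from two propositions, and all three statements are proved in Appendix A. The first proposition is the usual consequence of DC descent (An & Tao, 2005; Anonymous, 2026).

**Proposition 4.1.** *If $\mathbf A\succ\mathbf 0$, then the DOCH iterates are bounded and satisfy*

$$\boldsymbol x^{(k+1)}-\boldsymbol x^{(k)}\to\mathbf 0,\qquad \beta(\boldsymbol x^{(k)})^3-\mathbf A\boldsymbol x^{(k)}\to\mathbf 0. \tag{4}$$

These properties force convergence, however the sequence was generated.

**Proposition 4.2.** *Let $\mathbf A$ be any real $n\times n$ matrix and let $\beta>0$. Every bounded sequence in $\mathbb R^n$ that satisfies (4) converges.*

The reason is that, by the second limit in (4), every polynomial agrees asymptotically with one of degree at most $2n$. The powers $1,x_i,x_i^2,\dots$ must therefore satisfy an asymptotic linear relation. But a coordinate that oscillates with vanishing increments sweeps out an interval, and on an interval these powers are linearly independent.

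Combining the propositions gives Theorem 4.5 of Anonymous (2026).

**Theorem 4.3.** *Let $\alpha>\lambda_{\max}(-\mathbf J)$ and $\beta>0$. For every initial point, the DOCH sequence has a limit $\boldsymbol x^*$, and $\nabla\mathcal H(\boldsymbol x^*)=\mathbf 0$.*

Proposition 4.2 has two further uses, which are proved in Appendix B and are not needed for Theorem 4.3. The first recovers Theorem 4.8 of Anonymous (2026), now for arbitrary momentum coefficients in $[0,1]$.

**Theorem 4.4.** *Let $\mathbf A\succeq\mathbf 0$ and $\beta>0$. Every sequence that satisfies (3) for all large $k$ converges to a critical point of $\mathcal H$.*

This covers ADOCH with $q=0$ from some iteration onward. With $\theta_k=0$, it also covers DOCH at the boundary $\alpha=\lambda_{\max}(-\mathbf J)$.

Below that boundary, DOCH can oscillate. For example, take $n=2$, $J_{11}=J_{22}=0$, $J_{12}=-1$ and $0<\alpha<1$. Then $\mathcal T$ exchanges the two points $\pm\sqrt{(1-\alpha)/\beta}\,(1,1)$. No more complicated behavior is possible.

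**Proposition 4.5.** *For every symmetric $\mathbf A$ and every $\beta>0$, the even and odd DOCH iterates converge to points $\boldsymbol a$ and $\boldsymbol b$, possibly equal, with $\mathcal T(\boldsymbol a)=\boldsymbol b$ and $\mathcal T(\boldsymbol b)=\boldsymbol a$.*

This alternative, and the two-step energy used to prove it, are familiar from analog Hopfield networks (Marcus & Westervelt, 1989; Koiran, 1994). Proposition 4.2 supplies convergence to a single orbit for the cube-root map, with no genericity assumption.

## 5 Conclusion

DOCH converges because its increments vanish and each partial derivative of its Hamiltonian is a multiple of a pure cube plus terms of lower degree. Degenerate critical points and zero coordinates need no separate treatment. The argument is qualitative. It proves the convergence theorem in full, but it does not give the finite path length that the Łojasiewicz method yields as a by-product, and it gives no rate.

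# Appendix

## A Convergence Analysis

### A.1 Proof of Proposition 4.1

**Statement:** If $\mathbf A\succ\mathbf 0$, the DOCH iterates are bounded and satisfy (4).

*Proof.* Write $\boldsymbol u=\boldsymbol x^{(k)}$ and $\boldsymbol w=\boldsymbol x^{(k+1)}$. Choose $R\geqslant\|\boldsymbol x^{(0)}\|_\infty$ with $\beta R^2\geqslant\max_i\sum_j|A_{ij}|$. If $\|\boldsymbol u\|_\infty\leqslant R$, then (2) gives $\beta\|\boldsymbol w\|_\infty^3=\|\mathbf A\boldsymbol u\|_\infty\leqslant\beta R^3$. Hence all iterates lie in $[-R,R]^n$.

Since $\mathbf A\boldsymbol u=\nabla f(\boldsymbol w)$ and $f$ is convex,

$$\tfrac12(\boldsymbol w-\boldsymbol u)^\top\mathbf A(\boldsymbol w-\boldsymbol u)=g(\boldsymbol w)-g(\boldsymbol u)+\nabla f(\boldsymbol w)^\top(\boldsymbol u-\boldsymbol w)\leqslant\mathcal H(\boldsymbol u)-\mathcal H(\boldsymbol w). \tag{5}$$

The right side telescopes in $k$, and $\mathcal H$ is bounded on $[-R,R]^n$. The nonnegative left side is therefore summable. As $\mathbf A\succ\mathbf 0$, we get $\boldsymbol w-\boldsymbol u\to\mathbf 0$, and then $\beta\boldsymbol w^3-\mathbf A\boldsymbol w=\mathbf A(\boldsymbol u-\boldsymbol w)\to\mathbf 0$. □

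### A.2 Proof of Proposition 4.2

**Statement:** Every bounded sequence that satisfies (4) converges.

*Proof.* For real polynomials $P,Q$ in $x_1,\dots,x_n$, write $P\sim Q$ if $P(\boldsymbol x^{(k)})-Q(\boldsymbol x^{(k)})\to0$. This equivalence relation respects linear combinations. Because the sequence is bounded, it also respects multiplication by any polynomial. By (4),

$$x_j^3\sim\beta^{-1}(\mathbf A\boldsymbol x)_j\qquad(j=1,\dots,n).$$

A monomial of degree greater than $2n$ is divisible by some $x_j^3$, so it is equivalent to a polynomial of lower degree. By induction on the degree, every polynomial is equivalent to one of degree at most $2n$.

Fix $i$. For each $m\geqslant0$, choose $P_m\sim x_i^m$ of degree at most $2n$. The $P_m$ lie in a finite-dimensional space, so some nontrivial finite combination $\sum_m c_mP_m$ is zero. The nonzero polynomial $p(t)=\sum_m c_mt^m$ then satisfies

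$$p(x_i^{(k)})\to0. \tag{6}$$

Suppose that the bounded sequence $x_i^{(k)}$ does not converge. Since $p$ has finitely many roots, we can choose $c$ with $\liminf_k x_i^{(k)}<c<\limsup_k x_i^{(k)}$ and $p(c)\neq0$. There are infinitely many $k$ with $x_i^{(k)}\leqslant c<x_i^{(k+1)}$. The increments vanish, so $x_i^{(k)}\to c$ along these $k$. Now (6) gives $p(c)=0$, a contradiction. □

### A.3 Proof of Theorem 4.3

**Statement:** In the strict DC regime, DOCH converges to a critical point of $\mathcal H$.

*Proof.* By Propositions 4.1 and 4.2, the iterates have a limit $\boldsymbol x^*$. The second limit in (4) gives $\nabla\mathcal H(\boldsymbol x^*)=\beta(\boldsymbol x^*)^3-\mathbf A\boldsymbol x^*=\mathbf 0$. □

## B Further Guarantees

When $\mathbf A$ is not positive definite, the decrease must come from $f$. We use an estimate from Anonymous (2026, Appendix F.7). Summing the identity

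$$a^4-b^4-4b^3(a-b)=\tfrac13(a-b)^4+\tfrac23(a-b)^2(a+2b)^2$$

over the coordinates gives

$$f(\boldsymbol u)-f(\boldsymbol w)-\nabla f(\boldsymbol w)^\top(\boldsymbol u-\boldsymbol w)\geqslant\frac\beta{12}\|\boldsymbol u-\boldsymbol w\|_4^4. \tag{7}$$

### B.1 Proof of Theorem 4.4

**Statement:** If $\mathbf A\succeq\mathbf 0$ and (3) holds for all large $k$, the sequence converges to a critical point of $\mathcal H$.

*Proof.* We consider only indices beyond which (3) holds. Put $\boldsymbol d_k=\boldsymbol x^{(k+1)}-\boldsymbol v^{(k)}$. Apply the equality in (5) and the estimate (7) with $\boldsymbol u=\boldsymbol v^{(k)}$ and $\boldsymbol w=\boldsymbol x^{(k+1)}$. Since $\mathbf A\succeq\mathbf 0$, this gives

$$\frac\beta{12}\|\boldsymbol d_k\|_4^4\leqslant\mathcal H(\boldsymbol v^{(k)})-\mathcal H(\boldsymbol x^{(k+1)})\leqslant\mathcal H(\boldsymbol x^{(k)})-\mathcal H(\boldsymbol x^{(k+1)}).$$

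The bound $\mathcal H(\boldsymbol x)\geqslant\frac{\beta}{4n}\|\boldsymbol x\|_2^4-\frac12\|\mathbf A\|_2\|\boldsymbol x\|_2^2$ shows that $\mathcal H$ is bounded below and has bounded sublevel sets. Hence the iterates lie in some cube $[-R,R]^n$, and $\boldsymbol d_k\to\mathbf 0$. By (2), $\nabla\mathcal H(\boldsymbol x^{(k+1)})=-\mathbf A\boldsymbol d_k\to\mathbf 0$.

It remains to show that the increments vanish. Fix $i$ and put $s_k=x_i^{(k)}-x_i^{(k-1)}$, so that $s_{k+1}=\theta_ks_k+(\boldsymbol d_k)_i$. Fix an integer $m\geqslant1$. For all large $j$, the positive parts satisfy

$$s_{j+1}^+\leqslant s_j^++m^{-2}.$$

If $k$ is large and $s_k>1/m$, it follows that $s_j\geqslant s_k-1/m$ for $k-m<j\leqslant k$. Adding these $m$ inequalities gives

$$m(s_k-1/m)\leqslant x_i^{(k)}-x_i^{(k-m)}\leqslant2R.$$

Thus $s_k\leqslant(2R+1)/m$ for all large $k$. The same argument applies to $-s_k$, and $m$ is arbitrary, so $s_k\to0$. Proposition 4.2 now gives convergence, and the limit is critical by continuity of $\nabla\mathcal H$. □

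### B.2 Proof of Proposition 4.5

**Statement:** For symmetric $\mathbf A$, the even and odd DOCH iterates have limits that are exchanged by $\mathcal T$.

*Proof.* The boundedness argument in A.1 does not use definiteness. Hence the iterates are bounded, and so is

$$E_k=f(\boldsymbol x^{(k)})+f(\boldsymbol x^{(k+1)})-(\boldsymbol x^{(k)})^\top\mathbf A\boldsymbol x^{(k+1)}.$$

By the symmetry of $\mathbf A$, (2) and (7),

$$E_k-E_{k+1}=f(\boldsymbol x^{(k)})-f(\boldsymbol x^{(k+2)})-\nabla f(\boldsymbol x^{(k+2)})^\top(\boldsymbol x^{(k)}-\boldsymbol x^{(k+2)})\geqslant\frac\beta{12}\|\boldsymbol x^{(k+2)}-\boldsymbol x^{(k)}\|_4^4.$$

Summing over $k$ shows that $\boldsymbol x^{(k+2)}-\boldsymbol x^{(k)}\to\mathbf 0$. The bounded sequence $\boldsymbol z^{(k)}=(\boldsymbol x^{(2k)},\boldsymbol x^{(2k+1)})\in\mathbb R^{2n}$ therefore has vanishing increments. For $k\geqslant1$, it also satisfies

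$$\beta(\boldsymbol z^{(k)})^3-\begin{pmatrix}\mathbf 0&\mathbf A\\ \mathbf A&\mathbf 0\end{pmatrix}\boldsymbol z^{(k)}=\begin{pmatrix}\mathbf A(\boldsymbol x^{(2k-1)}-\boldsymbol x^{(2k+1)})\\ \mathbf 0\end{pmatrix}\to\mathbf 0.$$

By Proposition 4.2 in dimension $2n$, it converges to some $(\boldsymbol a,\boldsymbol b)$. Continuity of $\mathcal T$ gives $\mathcal T(\boldsymbol a)=\boldsymbol b$ and $\mathcal T(\boldsymbol b)=\boldsymbol a$. □
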